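# Order-invariant confidence sequences for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When binary items are sampled without replacement (WoR), a supermartingale yields a confidence sequence (CS) for their mean that has the full finite-population correction and ignores the order of the draws. The variance-adaptive supermartingales designed for real-valued items do depend on that order. We show that this is unavoidable, and we compute the cost of ignoring the order. Suppose a fraction $\beta$ of a population with variance $\sigma^2$ has been sampled. At small error levels, the narrowest order-invariant supermartingale-based CS is governed by an explicit effective variance $\tau^2\in[(1-\beta)\sigma^2,\sigma^2]$. The lower endpoint is attained if and only if the population distribution has at most two support points. For three-valued populations, the correction can be arbitrarily weak. We give a nonasymptotic empirical Bernstein-type CS that attains $\tau^2$, and a matching lower bound for every population distribution.

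## 1 Introduction

An analyst who samples WoR from $N$ numbers in $[0,1]$ can monitor their mean $\mu$ with a *confidence sequence*: sets $C_t$ satisfying $\Pr(\exists t:\mu\notin C_t)\le\alpha$. The standard construction inverts a nonnegative supermartingale. One would like the resulting sets to:

- (a) adapt to the unknown population variance $\sigma^2$;
- (b) gain the finite-population correction, which replaces $\sigma^2$ by $(1-t/N)\sigma^2$;
- (c) depend on which values were seen, but not on their order.

Property (c) ensures that two analysts holding the same batch of data report the same interval.

Waudby-Smith and Ramdas [1] achieve all three for binary data with their prior-posterior ratio. They remark that it makes no difference whether observations arrive singly or in a batch. Their real-valued bounds lose this feature, and their empirical Bernstein interval requires a batch to be shuffled first [1, Corollary 3.2]. The later betting methods for sampling WoR [2] also depend on the order, as does the Gaussian-efficient interval of Martinez-Taboada and Ramdas [3]. On the other hand, Serfling's inequality [4] has (b) and (c). Under sampling with replacement, mixtures of constant bets have (a) and (c) [5].

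This paper asks whether a supermartingale can deliver all three for real-valued data. It cannot, and an example shows why. Suppose most items equal $1/2$, and the rest are split evenly between $0$ and $1$. The sample could have arrived with all of its $1/2$'s first. At that moment, a supermartingale must allow for a remaining population made entirely of $0$'s and $1$'s. The rest of the sample is only a small fraction of that population, so it earns almost no correction. An order-invariant method has to give the same answer for the order that actually occurred.

We identify the worst such ordering for a general population and prove that it determines the optimal width. Order-invariant intervals for sampling WoR have been obtained by other means [6, 7, 8], and supermartingales are known to be weaker than general anytime-valid methods for some hypotheses [9]. We know of no earlier lower bound, or optimal construction, for order-invariant supermartingales under sampling WoR.

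**Outline.** Section 2 describes the class of order-invariant supermartingales. Section 3 gives the CS and the matching lower bound. Appendix A evaluates three examples, Appendix B contains the proofs, and Appendix C discusses computation.

### 1.1 Notation, test supermartingales and order invariance

A fixed population in $[0,1]^N$ is revealed in uniformly random order $X_1,\dots,X_N$. Write $S_t$, $\bar X_t$ and $\widehat P_t$ for the sum, mean and empirical distribution of $X_1^t:=(X_1,\dots,X_t)$. A sequence is *feasible* for a candidate mean $\mu$ if $0\le N\mu-S_t\le N-t$. Define
$$
m_t:=\frac{N\mu-S_{t-1}}{N-t+1},\qquad Z_t:=\frac{S_t-t\mu}{N-t}.
$$
At the true mean, $m_t$ is the conditional mean of $X_t$, and $(Z_t)_{t<N}$ is Serfling's martingale [4]. Direct calculation gives
$$
m_t=\mu-Z_{t-1},\qquad Z_t-Z_{t-1}=\frac{X_t-m_t}{N-t}.\tag{1.1}
$$

A *test supermartingale* for $\mu$ is a family of functions $M_t\ge0$ on feasible sequences, with $M_0\le1$, that is a supermartingale for every population with mean $\mu$. Equivalently, with $k=N-t$,
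$$
\frac1k\sum_{r=1}^kM_{t+1}(x_1^t,y_r)\le M_t(x_1^t)\quad\text{whenever } y\in[0,1]^k,\ \sum_r y_r=N\mu-S_t.\tag{1.2}
$$

A $(1-\alpha)$-CS is *supermartingale-based* if each $\mu$ has a test supermartingale such that, on feasible sequences,
$$
\mu\notin C_t\ \Longrightarrow\ \max_{s\le t}M_s\ge1/\alpha .
$$
This covers the real-valued CSs of [1, 2], their running intersections, and any enlargement of them. A CS or a process is *order-invariant* if its value at each time $t$ is a symmetric function of $X_1^t$.

## 2 Order-invariant supermartingales

### 2.1 What a supermartingale protects against

Being supermartingale-based has an operational meaning. A *redistribution strategy* may, before each draw and in view of the draws so far, replace the unseen values by any others in $[0,1]$ with the same sum. An auditee who moves money between accounts that have not yet been inspected is using such a strategy.

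**Proposition 2.1 (Three descriptions of the same class).** *For an order-invariant $(1-\alpha)$-CS, the following are equivalent.*

1. *It is supermartingale-based.*
2. *It has coverage $1-\alpha$ under every redistribution strategy.*
3. *Each $\mu$ has an order-invariant test supermartingale with $M_t\ge1/\alpha$ on all feasible sequences for which $\mu\notin C_t$.*

The proof is in Appendix B.1. It is an instance of the principle that supermartingales remain valid when null distributions are spliced together over time [9].

### 2.2 Order-invariant martingales are affine

Under sampling with replacement, $\prod_{i\le t}(1+\lambda(X_i-\mu))$ is an order-invariant martingale that can grow exponentially. It has no analogue here.

**Proposition 2.2 (Rigidity).** *Let $\mu\in(0,1)$ and $n\le N-2$. Let $M$ be an order-invariant test supermartingale with $M_0=1$ and with equality in (1.2) for all $t<n$. Then there is a constant $b$ such that, for all $t\le n$,*
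$$
M_t=1+bZ_t\quad\text{on}\quad D_t:=\{x\in(0,1)^t:0<N\mu-S_t<N-t\}.
$$

The proof is in Appendix B.2. For $\mu=1/2$, the range of $Z_t$ is symmetric, so nonnegativity forces $M_t\le2$ on $D_t$. A useful order-invariant process must therefore lose something in (1.2). The next section determines the effect on the width.

## 3 The optimal width

### 3.1 The effective variance

Let $P$ be a distribution on $[0,1]$ with mean $\mu_P$, variance $\sigma^2$ and quantile function $F_P^{-1}$. Put $y_P:=F_P^{-1}-\mu_P$. Call an interval $I\subseteq(0,1)$ *balanced* if $\int_Iy_P=0$.

A balanced interval contains a balanced interval of any smaller length. Indeed, the integral is nonpositive on the leftmost subinterval of that length and nonnegative on the rightmost. We may thus define
$$
q_P(u):=\int_Iy_P^2\qquad\text{for any balanced } I \text{ of length } u\in[0,1].
$$
Appendix B.3 shows that the choice of $I$ does not matter. In words, $q_P(u)$ is the variance contributed by the central fraction $u$ of the population, when the tails are trimmed so as to preserve the mean. This central part is the *shadow* of the measure $u\delta_{\mu_P}$ in $P$, in the sense of Beiglböck and Juillet [10]. The same centre-outward decomposition of a distribution was studied by Pinelis [11].

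For a sampling fraction $\beta\in(0,1)$, set $w(u):=\big(\frac{1-\beta}{1-\beta u}\big)^2$. This weight increases to $w(1)=1$, and $\int_0^1w=1-\beta$. Define the *effective variance*
$$
\tau^2(P,\beta):=\int_0^1w(u)\,dq_P(u)=\sigma^2-\int_0^1w'(u)\,q_P(u)\,du.\tag{3.1}
$$
By (1.1), late draws carry more weight than early ones. Formula (3.1) schedules the extreme values last, while keeping the running mean on target.

**Proposition 3.1 (Properties of the effective variance).** *Let $x_{\min}$ and $x_{\max}$ be the extremes of the support of $P$, and let $V:=(\mu_P-x_{\min})(x_{\max}-\mu_P)\le1/4$.*

1. *We have $(1-\beta)\sigma^2\le\tau^2(P,\beta)\le\min\{\sigma^2,(1-\beta)V\}$.*
2. *The lower bound is an equality if and only if $P$ has at most two support points.*
3. *As $\beta\to1$, $\tau^2(P,\beta)/(1-\beta)\to V$.*
4. *The function $\tau^2$ is jointly continuous, with weak convergence in $P$.*

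The proof is in Appendix B.3.

### 3.2 An empirical Bernstein-type bound

For $1\le t<N$, define the order-invariant statistic
$$
\widehat\tau_t^2:=\Big(1+\frac1{N-t}\Big)\,\tau^2\big(\widehat P_t,\,t/N\big).
$$

**Theorem 3.1 (An order-invariant CS for sampling WoR).** *Fix countably many constants $\lambda^{(j)}>0$ and weights $p_j>0$ with $\sum_jp_j\le1$. Let $\lambda_{j,t}:=\lambda^{(j)}/(N-t)$. Then*
$$
C_t:=\bar X_t\pm\inf_{j:\ \lambda_{j,t}<1/6}\ \frac1{1-6\lambda_{j,t}}\left(\frac{\log\frac{2}{\alpha p_j}}{t\lambda_{j,t}}+\frac{\lambda_{j,t}\,\widehat\tau_t^2}{2}\right),\qquad C_N:=\{\bar X_N\},
$$
*forms an order-invariant, supermartingale-based $(1-\alpha)$-CS. An empty infimum is read as $\infty$.*

The proof in Appendix B.4 applies the betting martingales of [2] with bets proportional to $1/(N-t)$. An ordering whose running mean strays far from $\mu$ has already made one of these martingales large. For every other ordering, the quadratic variation is at most about $\widehat\tau_t^2$.

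To see the shape of the bound, write $\ell$ for the logarithm and substitute $z=\lambda_{j,t}/(1-6\lambda_{j,t})$. The radius becomes
$$
\frac{\ell}{tz}+\frac{12\ell}{t}+z\Big(\frac{\widehat\tau_t^2}{2}+\frac{36\ell}{t}\Big),
$$
whose minimum over $z>0$ is at most $\widehat\tau_t\sqrt{2\ell/t}+24\ell/t$. By Proposition 3.1, $\widehat\tau_t^2$ never exceeds Serfling's variance proxy $\frac14(1-\frac{t-1}N)$. It also never exceeds $1+\frac1{N-t}$ times the sample variance.

The tuning requires no knowledge of the population or of a target time. With $L:=\log(2/\alpha)$, take
$$
\lambda^{(j)}:=\sqrt{NL}\,(1+1/L)^j,\qquad p_j:=\frac1{3(1+|j|)^2},\qquad j\in\mathbb Z.\tag{3.2}
$$
We assess the width at a time $n=n_N$ in the regime
$$
N\to\infty,\quad n/N\to\beta\in(0,1),\quad\text{the population distribution tends to } P,\quad\sigma^2>0,\tag{3.3}
$$
and abbreviate $\tau:=\tau(P,\beta)$.

**Corollary 3.1.** *Assume (3.3), $\alpha=\alpha_N\to0$ and $\log(1/\alpha)=o(N)$. With the tuning (3.2), the radius of $C_n$ is at most*
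$$
(1+o_P(1))\,\tau\sqrt{\frac{2\log(1/\alpha)}n}.
$$

If the order may be used, the same martingales achieve this bound with $(1-\beta)\sigma^2$ in place of $\tau^2$ (see the remark in Appendix B.4).

### 3.3 A matching lower bound

No order-invariant supermartingale-based CS improves on Corollary 3.1, even if it is tailored to the population and to $n$.

**Theorem 3.2 (The cost of order invariance).** *Assume (3.3), and let $\mu_N$ be the population mean. For each $N$, let $(C_t)$ be any order-invariant, supermartingale-based $(1-\alpha)$-CS.*

*(a) If $\alpha\to0$ and $\log(1/\alpha)=o(N)$, then for every $c\in(-1,1)$,*
$$
\Pr\left(\mu_N+c\,\tau\sqrt{\frac{2\log(1/\alpha)}n}\in C_n\right)\to1.
$$

*(b) Let $\alpha\in(0,1)$ be fixed. Suppose that $C_n\subseteq\bar X_n\pm(c+o(1))/\sqrt n$ along every sequence of samples whose empirical distributions tend to $P$. Then $c\ge\Phi^{-1}(1-\alpha/2)\,\tau$, where $\Phi$ is the standard normal distribution function.*

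The proof is in Appendix B.5. Together with Proposition 3.1, the theorem has three consequences.

- Order invariance is free to first order exactly for two-point distributions. In particular, part (b) shows that an interval in this class cannot have the Gaussian-efficient width of [3] on all samples near any other $P$.
- The finite-population correction can be lost almost entirely. For every $\beta$, there are three-point distributions with $\tau^2/\sigma^2$ arbitrarily close to one (Appendix A).
- Near a census, variance adaptivity is lost. The optimal width depends on $P$ only through its mean and the extremes of its support.

The restriction to supermartingale-based sets is necessary. The empirical Bernstein–Serfling interval of Bardenet and Maillard [6] is order-invariant, and its leading term has variance $(1-\beta)\sigma^2$. Theorem 3.2 shows that no choice of test supermartingales implies their inequality. By Proposition 2.1, it can therefore be defeated by redistribution.

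## 4 Summary

For sampling WoR, the order of the draws carries no information about the population, yet a supermartingale needs it to be efficient. At small error levels, discarding the order raises the variance from $(1-\beta)\sigma^2$ to exactly $\tau^2(P,\beta)$. One explicit CS attains this value for all $P$ and $\beta$.

We have not determined the exact constant at fixed $\alpha$. Theorem 3.2(b), and Theorem 3.1 with a single $\lambda$ tuned to $P$ and $n$, place it between $\Phi^{-1}(1-\alpha/2)\,\tau$ and $\sqrt{2\log(2/\alpha)}\,\tau$.

## References

[1] I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

[2] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[3] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

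[4] R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.*, 1974.

[5] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 2024.

[6] R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 2015.

[7] S. Shekhar and A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

[8] C. E. Rodríguez. Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.

[9] A. Ramdas, J. Ruf, M. Larsson and W. M. Koolen. Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.

[10] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.*, 2016.

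[11] I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.*, 2009.

[12] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Three prototypical examples

**A. Opinion surveys (two values).** Here $q_P(u)=u\sigma^2$, so $\tau^2=(1-\beta)\sigma^2$.

**B. Test scores (uniform on $[0,1]$).** Here $q_P(u)=u^3/12$, and
$$
\frac{\tau^2}{\sigma^2}=\frac{3(1-\beta)^2}{\beta^3}\Big(\frac\beta{1-\beta}+\beta+2\log(1-\beta)\Big).
$$

**C. Paired comparisons with ties (three values).** Two equally accurate classifiers are compared on a finite benchmark, with a win, tie and loss coded as $1$, $1/2$ and $0$. Suppose that a fraction $\varepsilon$ of the items are not ties. Then $q_P(u)=(u-1+\varepsilon)_+/4$, and
$$
\frac{\tau^2}{\sigma^2}=\frac{1-\beta}{1-\beta+\beta\varepsilon}.
$$
This tends to one as $\varepsilon\to0$.

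The table gives $\tau^2/\sigma^2$. A method that uses the order attains the first row in all three examples.

| Population | $\beta=0.1$ | $\beta=0.5$ | $\beta=0.9$ | $\beta=0.99$ |
|---|---|---|---|---|
| A | 0.90 | 0.50 | 0.10 | 0.010 |
| B | 0.95 | 0.68 | 0.22 | 0.028 |
| C, with $\varepsilon=0.1$ | 0.99 | 0.91 | 0.53 | 0.092 |

## B Proofs of the main results

We use twice the following consequence of the power series of the logarithm:
$$
\log(1+\xi)\ge\xi-\frac{\xi^2}{2(1-\delta)}\qquad\text{for }|\xi|\le\delta<1.\tag{B.1}
$$

### B.1 Proof of Proposition 2.1

By (1.2), a test supermartingale remains a supermartingale under any redistribution strategy. Ville's inequality then gives $\Pr(\max_tM_t\ge1/\alpha)\le\alpha$, so (1) implies (2). Clearly (3) implies (1).

Assume (2). For feasible $x_1^t$, define
$$
M_t(x_1^t):=\alpha^{-1}\sup\Pr(\exists s\ge t:\mu\notin C_s),
$$
where the supremum is over redistribution strategies started from $x_1^t$ with population total $N\mu$. Then $M_0\le1$, and $M_t=1/\alpha$ when $\mu\notin C_t$. The available continuations depend only on $t$ and $S_t$, and each $C_s$ is symmetric. Hence $M_t$ is symmetric.

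To obtain (1.2), consider the strategy that first chooses the unseen values $y$ and, after drawing $y_r$, continues nearly optimally from $(x_1^t,y_r)$. This proves (3). ∎

### B.2 Proof of Proposition 2.2

We first show that each $M_t$ is affine in every coordinate, and then rule out interactions between coordinates.

**Step 1.** Fix $t<n$ and $x_1^{t+1}\in D_{t+1}$, so that $k=N-t\ge3$. Put $f(y):=M_{t+1}(x_1^t,y)$ and $y_0:=(N\mu-S_{t+1})/(k-1)\in(0,1)$. For small $h,h'$, apply equality in (1.2) to
$$
(x_{t+1}+h,\ y_0+h',\ y_0-h-h',\ y_0,\dots,y_0).
$$
With $A(h):=f(x_{t+1}+h)-f(x_{t+1})$ and $G(h):=f(y_0+h)-f(y_0)$, this gives
$$
A(h)+G(h')+G(-h-h')=0.
$$
Taking $h=0$ shows that $G$ is odd, and taking $h'=0$ then shows that $A=G$. Thus $A$ is additive near zero. It is also bounded below, so it is linear near zero.

By symmetry, $M_{t+1}$ is locally affine in each coordinate. It is therefore a multi-affine polynomial on every open box in $D_{t+1}$. Since $D_{t+1}$ is open and convex, it is the same polynomial throughout.

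**Step 2.** Write $M_{t+1}=U(x_1^t)+x_{t+1}W(x_1^t)$. Setting all unseen values equal to $m_{t+1}$ in (1.2) gives $M_t=U+m_{t+1}W$ on $D_t$. The functions $M_t$, $U$ and $W$ are multi-affine, so for each $i\le t$,
$$
0=\partial_i^2M_t=-\frac{2}{N-t}\,\partial_iW.
$$
Hence $W$ is constant. By symmetry, $M_{t+1}$ is an affine function of $S_{t+1}$, say $a_{t+1}+b_{t+1}Z_{t+1}$. The martingale property gives $M_t=a_{t+1}+b_{t+1}Z_t$. So the coefficients do not depend on $t$, and $M_0=1$ fixes the intercept. ∎

### B.3 Proof of Proposition 3.1

**Step 1: a variational formula.** We claim that
$$
q_P(u)=\min_\nu\left\{\int(x-\mu_P)^2d\nu+\Big|\int(x-\mu_P)\,d\nu\Big|\right\},\tag{B.2}
$$
where $\nu$ ranges over measures of mass $u$ with $0\le\nu\le P$.

Let $I$ be balanced of length $u>0$. Let $y_-\le0\le y_+$ be the infimum and supremum of $y_P$ on $I$. The quadratic $\phi(y):=(y-y_-)(y-y_+)$ satisfies $\phi(y_P)\le0$ on $I$ and $\phi(y_P)\ge0$ off $I$. Every admissible $\nu$ therefore satisfies
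$$
\int\phi(x-\mu_P)\,d\nu\ \ge\ \int\min\{\phi(x-\mu_P),0\}\,dP=\int_I\phi(y_P).\tag{B.3}
$$
Expanding $\phi$ gives
$$
\int(x-\mu_P)^2d\nu-(y_-+y_+)\int(x-\mu_P)\,d\nu\ge\int_Iy_P^2 .
$$
Since $|y_-+y_+|\le1$, the objective in (B.2) is at least $\int_Iy_P^2$. Equality holds for the part of $P$ corresponding to $I$. This proves (B.2), and shows that $q_P$ is well defined.

**Step 2: parts 1–3.** For $u<1$, let $o(u):=(\sigma^2-q_P(u))/(1-u)$. This is the variance of $F_P^{-1}(U)$ for $U$ uniform outside a balanced interval of length $u$, and that variable has mean $\mu_P$. From (3.1),
$$
\tau^2=w(0)\,o(0)+\int_0^1w'(u)(1-u)\,o(u)\,du.\tag{B.4}
$$
The weights in (B.4) sum to $\int_0^1 w=1-\beta$.

Taking $\nu=uP$ in (B.2) gives $o(u)\ge\sigma^2$. Any $X\in[x_{\min},x_{\max}]$ with mean $\mu_P$ satisfies
$$
\operatorname{Var}X=V-\mathbb E[(X-x_{\min})(x_{\max}-X)],
$$
so $o(u)\le V$. Together with $q_P\ge0$, this proves part 1.

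Equality in the lower bound forces $q_P(u)=u\sigma^2$ for some $u\in(0,1)$. Then $\nu=uP$ gives equality in (B.3), which requires $\phi(x-\mu_P)=0$ for $P$-almost every $x$. So $P$ has at most two support points. Conversely, for such a $P$, every submeasure with mean $\mu_P$ is a multiple of $P$, so $q_P(u)=u\sigma^2$. This proves part 2.

As $u\to1$, the quantiles outside the balanced interval approach $\{x_{\min},x_{\max}\}$, so $o(u)\to V$. The weight that (B.4) places on $[0,u_0]$ is at most $w(u_0)$, which is $O((1-\beta)^2)$ for fixed $u_0<1$. This proves part 3.

**Step 3: part 4.** Formula (B.2) is the minimum of $\int\theta y_P^2+|\int\theta y_P|$ over functions $\theta:(0,1)\to[0,1]$ with integral $u$. Hence $|q_P(u)-q_{P'}(u)|\le3\|y_P-y_{P'}\|_1$. Weak convergence on $[0,1]$ implies $L^1$ convergence of quantile functions, so continuity follows from (3.1). ∎

### B.4 Proofs of Theorem 3.1 and Corollary 3.1

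We construct a martingale, bound its quadratic variation for every ordering, and invert.

**Step 1: the martingale.** For a candidate $\mu$, let
$$
K_t^{j,\pm}:=\prod_{i\le t,\ i<N,\ \lambda_{j,i}<1/6}\big(1\pm\lambda_{j,i}(X_i-m_i)\big),\qquad M_t:=\sum_j\frac{p_j}2\big(K_t^{j,+}+K_t^{j,-}\big).
$$
On feasible sequences $m_i\in[0,1]$, so $M$ is nonnegative. It satisfies (1.2) with equality.

Fix a feasible sequence of length $t<N$ with $\max_{s\le t}M_s<1/\alpha$. We must show that $\mu\in C_t$. Fix $j$ with $\lambda_{j,t}<1/6$. Write $\lambda_i:=\lambda_{j,i}$, $\ell:=\log(2/(\alpha p_j))$, $\beta:=t/N$, and
$$
r:=\frac{N-t}t\max_{s\le t}|Z_s|\ \ge\ |\bar X_t-\mu|.
$$
By (1.1), $\sum_{i\le s}\lambda_i(X_i-m_i)=\lambda^{(j)}Z_s$. Apply (B.1) to the inequality $\log K_s^{j,\pm}<\ell$, at the maximizing $s$ and with the matching sign. This gives
$$
t\lambda_tr<\ell+\frac1{2(1-\lambda_t)}\sum_{i\le t}\lambda_i^2(X_i-m_i)^2.\tag{B.5}
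$$

**Step 2: the quadratic variation.** Since
$$
t\int_{(i-1)/t}^{i/t}w=\frac{(N-t)^2}{(N-i)(N-i+1)},
$$
we have
$$
\sum_{i\le t}\lambda_i^2(X_i-m_i)^2\le\Big(1+\frac1{N-t}\Big)t\lambda_t^2\int_0^1w(u)\big(X_{\lceil tu\rceil}-m_{\lceil tu\rceil}\big)^2du.\tag{B.6}
$$
Put $y(u):=X_{\lceil tu\rceil}-\bar X_t$. By (1.1),
$$
|\bar X_t-m_i|\le|\bar X_t-\mu|+|Z_{i-1}|\le r/(1-\beta).
$$
Squaring is 2-Lipschitz on $[-1,1]$, and $\int w=1-\beta$. So the integral in (B.6) is at most $\int wy^2+2r$.

Next, $|S_s-s\mu|\le(N-s)\max_{i\le t}|Z_i|$ for all $s\le t$. Interpolating linearly between integers gives
$$
\Big|\int_0^uy\Big|\le\frac{r}{\sqrt{w(u)}}+r.
$$
The first fraction $u$ of the sample is a submeasure of $\widehat P_t$ of mass $u$. Thus (B.2) gives $\int_0^uy^2\ge q_{\widehat P_t}(u)-|\int_0^uy|$. Integrating by parts,
$$
\begin{aligned}
\int_0^1wy^2&=\int_0^1y^2-\int_0^1w'(u)\Big(\int_0^uy^2\Big)du\\
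&\le\tau^2(\widehat P_t,\beta)+r\int_0^1w'\,(w^{-1/2}+1)\ \le\ \tau^2(\widehat P_t,\beta)+3r.
\end{aligned}
$$
As $1+\frac1{N-t}\le2$, the right side of (B.6) is at most $t\lambda_t^2(\widehat\tau_t^2+10r)$.

**Step 3: inversion.** Insert this bound in (B.5) and multiply by $(1-\lambda_t)/(t\lambda_t)$. We obtain
$$
(1-6\lambda_t)\,r<\frac\ell{t\lambda_t}+\frac{\lambda_t\widehat\tau_t^2}2 .
$$
This holds for every eligible $j$, so $\mu\in C_t$. At $t=N$, feasibility alone gives $\mu=\bar X_N$. This proves the theorem.

**Step 4: the corollary.** We have $\widehat P_n\to P$ in probability, so $\widehat\tau_n\to\tau>0$ in probability by Proposition 3.1. The value $\lambda^\star:=(N-n)\sqrt{2L/(n\tau^2)}$ is of order $\sqrt{NL}$. Hence some $j$ with $|j|=O(L)$ has $\lambda^{(j)}/\lambda^\star\to1$. For this $j$, we have $\log(1/p_j)=O(\log L)=o(L)$ and $\lambda_{j,n}\to0$. The corresponding radius is $(1+o_P(1))\tau\sqrt{2L/n}$. ∎

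**Remark: using the order.** One may keep $\int wy^2$ in Step 2 instead of bounding it. This gives the same CS with $\int wy^2$ in place of $\tau^2(\widehat P_t,\beta)$. Under (3.3), the order is uniformly random, so this weighted average tends in probability to $(1-\beta)\sigma^2$.

### B.5 Proof of Theorem 3.2

We first decompose $P$ into layers with a common mean. For part (a), we list the sample layer by layer and bound the growth of any test supermartingale along that list. For part (b), a redistribution strategy presents the layers in turn.

**Step 1: layers.** For every $\epsilon>0$, there are distributions $P_1,\dots,P_B$ with average $P$, each with mean $\mu_P$ and positive variance, such that
$$
v(u):=\operatorname{Var}(P_{\lceil Bu\rceil})\quad\text{satisfies}\quad\int_0^1vw\ge\tau^2-\epsilon.\tag{B.7}
$$
To see this, choose nested balanced intervals $\emptyset=I_0\subset\dots\subset I_B=(0,1)$ of lengths $l/B$. Let $P_l$ be the law of $F_P^{-1}(U)$ for $U$ uniform on $I_l\setminus I_{l-1}$. It has mean $\mu_P$ and variance $B[q_P(l/B)-q_P((l-1)/B)]$. Hence $\int vw\to\int w\,dq_P=\tau^2$ as $B\to\infty$. Finally, replace $P_l$ by $(1-\delta)P_l+\delta P$ with $\delta$ small, so that all variances are positive.

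**Step 2: a one-step inequality.** Let $d\ge2$ be an integer. Suppose that $k=N-t>d$ and that $m:=(N\mu-S_t)/k$ lies in $[1/d,1-1/d]$. Then every next value in $[0,1]$ is feasible. We claim that every finitely supported $Q$ on $[0,1]$ with mean $m$ satisfies
$$
\int M_{t+1}(x_1^t,y)\,Q(dy)\le\frac k{k-d}\,M_t(x_1^t).\tag{B.8}
$$
Take $U$ uniform on $(0,1)$, and let $y_r:=F_Q^{-1}\big(\frac{r-1+U}{k-d}\big)$ for $r\le k-d$. Their sum has expectation $(k-d)m$. As $U$ varies, the sum ranges over an interval of length at most one, by monotonicity and telescoping. So it equals $(k-d)m+e$ with $|e|\le1$.

Complete the list with $d$ copies of $m-e/d\in[0,1]$, and apply (1.2). Dropping the last $d$ terms and averaging over $U$ gives (B.8).

**Step 3: a schedule of means.** We now prove (a). The case $c=0$ is the coverage guarantee, so assume $c\ne0$. Let
$$
\Delta:=-c\,\tau\sqrt{2\log(1/\alpha)/n},\qquad\mu:=\mu_N-\Delta .
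$$
Then $\Delta\to0$ and $N\Delta^2\to\infty$. Let $M$ be the order-invariant test supermartingale for this $\mu$ given by Proposition 2.1. It suffices to show that, with probability tending to one, the sample is feasible and $M_n<1/\alpha$.

Choose layers with $\int vw>c^2\tau^2$. For $h\in L^2[0,1]$, put
$$
H(u):=\int_0^uh,\qquad g(u):=h(u)+\frac{\beta H(u)}{1-\beta u},
$$
so that $g\sqrt w=(H\sqrt w)'$. The choice $H(u)=w(u)^{-1/2}\int_0^uvw\big/\int_0^1vw$ gives $H(1)=1$ and $\int g^2/v=1/\int vw$.

The map $h\mapsto\int g^2/v$ is continuous on $L^2$. We may therefore replace $h$ by its averages over a fine grid, repeating each layer to match that grid, which leaves $v$ unchanged. After renaming $B$, we have $h(u)=h_{\lceil Bu\rceil}$ with
$$
\frac1B\sum_{l=1}^Bh_l=1,\qquad c^2\tau^2\int_0^1g^2/v<1.\tag{B.9}
$$
These choices stay fixed as $N\to\infty$.

**Step 4: strata.** We partition the population into $B$ strata such that stratum $l$ has size $N/B+O(1)$, empirical distribution tending to $P_l$, and mean $\mu+\Delta h_l+O(1/N)$.

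First assign the item of rank $i$ to stratum $l$ with probability
$$
\frac NB\int_{(i-1)/N}^{i/N}\frac{dP_l}{dP}\big(F_P^{-1}(s)\big)\,ds,
$$
independently over $i$. The population quantile function tends to $F_P^{-1}$ in $L^1$. By the law of large numbers, some outcomes have sizes $N/B+o(N)$ and the required limiting distributions. Fix such outcomes, and move $o(N)$ items to equalize the sizes to within one.

Each stratum sum is now within $o(N)$ of its target $(N/B)(\mu+\Delta h_l)$. By (B.9), the targets add up to $N\mu_N$. Each $P_l$ has mean $\mu_P$ and positive variance. So for some $\delta>0$ and all large $N$, every stratum has at least $\delta N$ items above $\mu_P+\delta$ and at least $\delta N$ below $\mu_P-\delta$.

Exchanging a high and a low item between strata $l$ and $B$ moves their sums by between $2\delta$ and $1$, in either desired direction. Thus $o(N)$ exchanges bring all sums within $O(1)$ of their targets. This does not affect the limiting distributions.

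**Step 5: reordering the sample.** List the sampled items from stratum 1 in the order drawn, then those from stratum 2, and so on. Call the result $\widetilde X_1^n$, and from now on compute $m_i$ from this list. The number $n_l$ of sampled items in stratum $l$ is $n/B+O_P(\sqrt N)$.

Let $\mathcal G_i$ be generated by $(n_1,\dots,n_B)$ and the first $i$ listed items. Given $\mathcal G_{i-1}$, the $i$th item is uniform over the unlisted members of its stratum $l(i)$, whether sampled or not. Let $a_i$ and $s_i^2$ be its conditional mean and variance.

With probability tending to one, a fixed positive fraction of each stratum stays unlisted, since $\beta<1$. While this is so, the mean and second moment of its unlisted members are martingales with increments $O(1/N)$. Doob's $L^2$ inequality gives, uniformly in $i\le n$,
$$
a_i=\mu+\Delta h_{l(i)}+O_P(N^{-1/2}),\qquad s_i^2=\operatorname{Var}(P_{l(i)})+o_P(1).
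$$
The same bound shows that the centred partial sums within each stratum are uniformly $O_P(\sqrt N)$. Because $N^{-1/2}=o(|\Delta|)$, we get uniformly in $i$
$$
\sum_{r\le i}(\widetilde X_r-\mu)=n\Delta\big(H(i/n)+o_P(1)\big).
$$
By (1.1), it follows that
$$
a_i-m_i=\Delta\Big(h_{l(i)}+\frac{\beta H(i/n)}{1-\beta i/n}+o_P(1)\Big).
$$
Moreover, $l(i)=\lceil Bi/n\rceil$ for all but $O_P(\sqrt N)$ indices. So $\eta_i:=(m_i-a_i)/s_i^2$ satisfies
$$
\sum_{i\le n}\eta_i^2s_i^2=n\Delta^2\Big(\int_0^1g^2/v+o_P(1)\Big).\tag{B.10}
$$

**Step 6: change of measure.** Fix an integer $d$ with $1/d<\min\{\mu_P,1-\mu_P\}$. By Step 5, there is a constant $\kappa$ such that, with probability tending to one, all $i\le n$ satisfy
$$
s_i^2>0,\qquad|\eta_i|\le\kappa|\Delta|\le1/2,\qquad m_i\in[1/d,1-1/d].
$$
These conditions are predictable. We stop all processes just before the first failure.

Put $\xi_i:=\eta_i(\widetilde X_i-a_i)$. Multiplying the conditional law of $\widetilde X_i$ by $1+\xi_i$ gives a probability distribution with mean $a_i+\eta_is_i^2=m_i$. By (B.8), the stopped process
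$$
M_i(\widetilde X_1^i)\prod_{r\le i}(1+\xi_r)\Big(1-\frac d{N-r+1}\Big)
$$
is a nonnegative $(\mathcal G_i)$-supermartingale starting at most at one. Its final value is therefore $O_P(1)$. The product of the deterministic factors stays bounded away from zero, because $\beta<1$.

On the event that no failure occurs, the sample is feasible, and (B.1) gives
$$
\log M_n(\widetilde X_1^n)\le O_P(1)-\sum_{i\le n}\xi_i+\frac{1}{2(1-\kappa|\Delta|)}\sum_{i\le n}\xi_i^2 .
$$
The stopped sums $\sum\xi_i$ and $\sum(\xi_i^2-\eta_i^2s_i^2)$ are martingales with increments $O(|\Delta|)$ and $O(\Delta^2)$. They are thus $O_P(\sqrt N|\Delta|)$ and $O_P(\sqrt N\Delta^2)$, and both are $o_P(N\Delta^2)$. By (B.10) and order invariance,
$$
\log M_n(X_1^n)\le\log(1/\alpha)\Big(c^2\tau^2\int_0^1g^2/v+o_P(1)\Big).
$$
By (B.9), the right side is below $\log(1/\alpha)$ with probability tending to one. This proves (a).

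**Step 7: fixed $\alpha$.** Take $\mu=\mu_P$ and the layers of Step 1. Consider the following redistribution strategy. Before draw $i\le n$, set the $k=N-i+1$ unseen values to the quantiles of $P_{\lceil Bi/n\rceil}$ at levels $(r-1/2)/k$, $r\le k$. Then move them all upward, or all downward, within $[0,1]$ until their mean is $m_i$. The conditional law of $X_i$ is within Wasserstein distance $|m_i-\mu|+2/k$ of $P_{\lceil Bi/n\rceil}$.

Under this strategy, $Z_i$ is a martingale with increments at most $1/(N-n)$. Hence $\max_{i\le n}|m_i-\mu|=O_P(N^{-1/2})$, and the conditional laws approach their layers uniformly in probability. The law of large numbers for bounded martingale differences then gives $\widehat P_n\to P$ in probability.

By (1.1),
$$
\sqrt n(\bar X_n-\mu)=\frac1{\sqrt n}\sum_{i\le n}\frac{N-n}{N-i}(X_i-m_i).
$$
The summands are martingale differences bounded by $n^{-1/2}$, and the sum of their conditional variances tends in probability to $\int vw$. Under these two conditions, the martingale central limit theorem [12, Corollary 3.1] gives convergence in law to $\mathcal N(0,\int vw)$.

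Fix $c'>c$. For all large $N$, the inclusion $C_n\subseteq\bar X_n\pm c'/\sqrt n$ holds whenever $\widehat P_n$ lies in some fixed neighbourhood of $P$. Otherwise we could select a sequence of samples violating the hypothesis of (b). The inclusion therefore holds with probability tending to one under our strategy. By Proposition 2.1, the strategy causes miscoverage with probability at most $\alpha$, so
$$
2\Phi\Big(-c'\Big/\sqrt{\textstyle\int vw}\Big)\le\alpha .
$$
Letting $c'\downarrow c$, and then $\epsilon\downarrow0$ in (B.7), proves (b). ∎

## C Computational considerations

For an empirical distribution, $q_{\widehat P_t}$ is piecewise linear with at most $t$ pieces. Observations equal to $\bar X_t$ come first and contribute slope zero. Thereafter, let $x_-<\bar X_t<x_+$ be the nearest observations on each side whose mass has not been used up. Consume their masses in the ratio that preserves the mean, until one is exhausted. On this piece, the slope is $(\bar X_t-x_-)(x_+-\bar X_t)$.

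The integral of $w$ over each piece is explicit. So $\widehat\tau_t^2$ is computed in a single pass over the sorted sample. It does not depend on $\mu$, so no search over candidate means is needed.
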